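# Correct Sign Constraints Never Hurt: Exact Finite-Sample Comparisons under Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign constraints are imposed on linear predictors in the belief that correct prior knowledge improves generalization from small samples. We prove an exact form of this belief. For Gaussian features with any covariance, and any independent noise, restricting least squares to any closed convex set that contains the true weights makes the test error stochastically smaller. We also determine the worst-case law of the normalized error for every sample size and dimension. It is an explicit mixture weighted by conic intrinsic volumes. For isotropic features, correct signs also improve norm-regularized regression and the squared-hinge support vector machine, even with fewer examples than features. The comparisons contain no constants or remainder terms. Counterexamples show that the main hypotheses cannot simply be dropped.

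## 1 Introduction

Sign-constrained learning fits a linear predictor $\langle w,x\rangle$ by solving

$$
\min_w\ \frac\lambda2\|w\|^2+\frac1n\Phi(Xw)
\quad\text{subject to}\quad
w_h\ge0\ (h\in\mathcal I_+),\quad w_h\le 0\ (h\in\mathcal I_-). \tag{1}
$$

Here the rows of $X\in\mathbb R^{n\times d}$ are the training inputs and $\Phi$ is a convex loss. Kato, Kobayashi and Sano (2017) gave two solvers for (1). Their motivation, which they left unproved, was that correct signs should improve generalization when data are scarce. In their experiment with ten examples and ten features, the constraints raised the ROC score in 8,932 of 10,000 trials and lowered it in 796. This suggests a comparison of distributions. *Do correct constraints reduce the probability of exceeding every given level of test error?*

For in-sample error the answer is classical, because constrained least squares is a projection (Robertson et al., 1988). Test error is measured in a different norm, in which that projection is not a contraction. Correct sign constraints can indeed increase risk when the two norms differ (Shinozaki and Chang, 1999; Freyberger and Kappenberg, 2026). Even in-sample, shrinking one correct convex set to another can increase risk (Al-Ghattas, 2026).

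Error bounds for non-negative least squares are known under design conditions (Meinshausen, 2013; Slawski and Hein, 2013). For Gaussian features without noise, the conic kinematic formula gives the exact probability of recovery (Amelunxen et al., 2014). With noise, the sharp theory is asymptotic (Donoho et al., 2011; Stojnic, 2013; Thrampoulidis et al., 2015; Han, 2023).

The closest result is that of Oymak, Thrampoulidis and Hassibi (2013). They show that the normalized error is at most about $\delta/(n-\delta)$, where $\delta$ is the statistical dimension of the tangent cone, and that small noise attains this value. Their statements involve a multiplicative slack and an exceptional probability that become small only in high dimension. Such results do not order two error distributions at a given sample size.

This paper makes the following contributions.

- Every correct convex constraint is shown to reduce the test error of least squares in distribution (Theorem 1).
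- The normalized error is shown to be stochastically monotone in the noise level, and its worst-case law is computed exactly (Theorem 2).
- Correct signs are shown to improve a learner that is already norm-regularized, in regression and in classification (Theorems 3 and 4).
- Four natural extensions are shown to fail by unbounded factors (Proposition 1).

The proofs deform one learning problem into the other. The Kac–Rice formula expresses the mean rate of change of the error as an integral of a determinant, and a group of reflections cancels the terms of unknown sign. Kac–Rice formulas have been used before for the asymptotics of empirical risk minimization (Maillard et al., 2020; Asgari et al., 2025). The exact cancellation is, to our knowledge, new.

## 2 Problem Setting

The feasible region of (1) is the polyhedral cone $\mathcal S=\{w: c\odot w\ge0\}$, where $c\in\{0,\pm1\}^d$. We allow more general regions $K$.

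> **Assumption 2.1** (regression).
> (a) The inputs $x_1,\dots,x_n$ are independent $N(0,\Sigma)$ vectors, with $\Sigma\succ0$.
> (b) $y=Xw_*+\sigma\xi$, where $\sigma>0$, and $\xi\in\mathbb R^n\setminus\{0\}$ is independent of $X$.
> (c) $K\subseteq\mathbb R^d$ is closed and convex, and $w_*\in K$.

The entries of $\xi$ need not be independent, centered or integrable. The test error at a fresh input $x$ is
$$
\mathcal E(w)=\mathbb E\langle w-w_*,x\rangle^2=\|\Sigma^{1/2}(w-w_*)\|^2 .
$$
We write $U\preceq U'$ if $\mathbb P(U>\varepsilon)\le\mathbb P(U'>\varepsilon)$ for all $\varepsilon$.

Our losses have the form $\Phi(z)=\frac12\operatorname{dist}^2(z,C)$ for a nonempty polyhedron $C$. Table 1 gives examples.

**Table 1: Losses and their polyhedra.**

| Name | Loss on example $i$ | $C$ |
|---|---|---|
| Square error | $\frac12(z_i-y_i)^2$ | $\{y\}$ |
| Squared $\gamma$-insensitive | $\frac12(\lvert z_i-y_i\rvert-\gamma)_+^2$ | $y+[-\gamma,\gamma]^n$ |
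| Squared hinge | $\frac12(1-y_iz_i)_+^2$ | $\{z:y_iz_i\ge1\ \forall i\}$ |

For a polyhedral cone $T\subseteq\mathbb R^d$, the *intrinsic volume* $v_k(T)$ is the probability that the projection of a standard Gaussian vector onto $T$ lies in the relative interior of a $k$-dimensional face. These probabilities extend continuously to all closed convex cones (McCoy and Tropp, 2014).

## 3 Sign-Constrained Least Squares

Consider minimizing $\|y-Xw\|^2$ over $K$. Put $\mathcal E_K=\mathcal E(\hat w)$ if there is a unique minimizer $\hat w$ and its residual is nonzero. Otherwise put $\mathcal E_K=\infty$, so that interpolation counts as failure. When $n>d$, the latter case has probability zero.

> **Theorem 1.** Under Assumption 2.1, if $n>d$, then
> $$\mathcal E_K\preceq\mathcal E_{\mathbb R^d}.$$

Subsection A.1 contains the proof. Thus no quantile or moment of the test error increases. For standard Gaussian noise and $n>d+1$, the theorem gives $\mathbb E\,\mathcal E_K\le\sigma^2d/(n-d-1)$ for every correct $K$.

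The next theorem identifies the guaranteed gain and allows $n\le d$. Let $T$ be the closed cone generated by $\Sigma^{1/2}(K-w_*)$, and let $\mathbb P(V=k)=v_k(T)$. Define
$$
Q_0=0,\qquad
Q_k=\frac{\operatorname{Beta}(k/2,(n-k)/2)}{\chi^2_{n-k+1}}\quad(0<k<n),\qquad
Q_k=\infty\quad(k\ge n).
$$
The beta variables, the chi-square variables, $V$ and $\xi$ are independent.

> **Theorem 2.** Under Assumption 2.1, the following hold for all $n$ and $d$.
>
> (i) The normalized error $\mathcal E_K/\sigma^2$ is stochastically nonincreasing in $\sigma$.
>
> (ii) As $\sigma\downarrow0$, it converges in distribution on $[0,\infty]$ to $\|\xi\|^2Q_V$.
>
> Consequently, for every $\varepsilon\ge0$,
> $$
> \sup_{\sigma>0}\mathbb P(\mathcal E_K>\varepsilon\sigma^2)
> =\sum_{k=0}^d v_k(T)\,\mathbb P(\|\xi\|^2Q_k>\varepsilon). \tag{2}
> $$

Subsection A.2 contains the proof. For standard Gaussian noise, (2) gives the unimprovable bound
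$$
\mathcal E_K\preceq\sigma^2\,\frac{\chi^2_V}{\chi^2_{n-V+1}},
$$
where the ratio is read as $\infty$ when $V\ge n$. Since $\mathbb EV=\delta$, this is the exact law behind the asymptotic value $\delta/(n-\delta)$.

For example, let $K=\mathcal S$, let $\Sigma$ be diagonal, and suppose that $m$ constrained weights are truly zero. Then $V=d-\operatorname{Bin}(m,1/2)$. Knowing the signs is therefore at least as good as deleting each of these irrelevant features with probability one half. By (i), the relative gain can only grow with the noise.

## 4 Sign-Constrained Regularized Regression

We next add sign constraints to a learner that is already regularized. Regularization is imposed through the ball $\mathcal B=\{w:\|w\|\le\rho\}$:

$$
\min\ \Phi(Xw)\quad\text{subject to}\quad w\in\mathcal B\cap K. \tag{3}
$$

Every solution of (1) solves (3) for some radius. Let $\mathcal E^\rho_K$ be the largest test error among the minimizers of (3). This convention matters only when the training loss is zero, since otherwise the minimizer is almost surely unique (Lemma A.3).

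> **Theorem 3.** Suppose that Assumption 2.1 holds with $\Sigma=I$ and that $K$ is a polyhedral cone. Let $\Phi(z)=\frac12\operatorname{dist}^2(z-y,C_0)$ for a fixed nonempty polyhedron $C_0$. Then, for all $n$, $d$ and $\rho>0$,
> $$
> \mathbb P(\mathcal E_K^\rho>\varepsilon)\le\mathbb P(\mathcal E_{\mathbb R^d}^\rho>\varepsilon)
> \qquad\text{for }0\le\varepsilon<\rho^2+\|w_*\|^2 .
> $$
> If $\langle w_*,p\rangle\ge0$ for all $p\in K$, the inequality holds for every $\varepsilon$. This is the case when all $d$ signs are constrained.

Subsection A.3 contains the proof. The zero predictor has error $\|w_*\|^2$, so the stated range includes every level at which learning is useful. The ball need not contain $w_*$. By whitening, the theorem also holds for general $\Sigma$ if the ball is defined by $\|\Sigma^{1/2}w\|\le\rho$.

## 5 Binary Classification

Now let $x_i\sim N(0,I)$ be independent and $y_i=\operatorname{sign}\langle w_*,x_i\rangle$, with $w_*\ne0$. With the squared hinge loss, (3) is a support vector machine. A nonzero $w$ misclassifies a fresh example with probability $\angle(w,w_*)/\pi$. Let $\mathcal R_K^\rho$ be the largest such probability among the minimizers.

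> **Theorem 4.** For every polyhedral cone $K\ni w_*$ and all $n$, $d$ and $\rho>0$,
> $$\mathcal R_K^\rho\preceq\mathcal R_{\mathbb R^d}^\rho .$$

Subsection A.3 also proves this theorem. It applies to any subset of correct signs.

## 6 Counterexamples

The contraction argument for in-sample error needs no assumption on the features. Test error behaves differently.

> **Proposition 1.** Fix any $L$. In each setting below, there is an example with $w_*\ge0$ in which imposing $w\ge0$ multiplies the test error by more than $L$ with probability at least $0.9$.
>
> (a) Least squares with $n>d$ and non-Gaussian inputs.
>
> (b) Problem (3) with square loss and Gaussian inputs with $\Sigma\ne I$.
>
> (c) Problem (1) with square loss, standard Gaussian inputs, and the same $\lambda$ for both learners.
>
> (d) Unregularized minimization of a weighted square loss, with $n>d$ and standard Gaussian inputs.

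Subsection A.8 contains the proof. Part (c) explains why Theorem 3 holds the radius fixed rather than the multiplier $\lambda$.

## 7 Conclusions

Under Gaussian features, correct convex constraints improve least squares in distribution, and intrinsic volumes give the guaranteed gain exactly. For isotropic features, correct signs also improve norm-regularized regression and classification. The classical hinge loss, the logistic loss, noisy class labels and partly wrong signs are not covered.

## A Proofs and Derivations

In regression we condition on $\xi$ throughout. We write $\Pi$ for Euclidean projection and $\operatorname{adj}$ for the adjugate. The *direction space* of a face is the linear space parallel to its affine hull.

Given $\varepsilon\ge0$, let $\psi$ be smooth and nondecreasing, equal to $0$ up to $\varepsilon$ and to $1$ on $[\varepsilon+\eta,\infty]$. Inequalities between expectations of $\psi$ give inequalities between tail probabilities as $\eta\downarrow0$.

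### A.1 Proof of Theorem 1

The numerator of $Q_k$ increases stochastically with $k$, and its denominator decreases. Since $V\le d$, Theorem 2 gives $\mathcal E_K\preceq\sigma^2\|\xi\|^2Q_d$. Step 3 below shows that the right side has the law of $\mathcal E_{\mathbb R^d}$. ∎

### A.2 Proof of Theorem 2

We use four lemmas, proved in Subsections A.4–A.7. For a subspace $\mathcal T\subseteq\mathbb R^d$ and a nonzero $e\in\mathcal T$, let $\Gamma(\mathcal T,e)$ be the group of signed permutations of an orthonormal basis of $\mathcal T\cap e^\perp$. It acts as the identity on the orthogonal complement of $\mathcal T\cap e^\perp$.

> **Lemma A.1.** Let $M$ and $S$ be positive semidefinite operators on $\mathcal T$. Suppose that either $b=Se$, or $b$ is an eigenvector of $S$ with $\langle e,b\rangle\ge0$. Then
> $$\sum_{O\in\Gamma(\mathcal T,e)}e^\top\operatorname{adj}(O^\top MO+S)\,b\ge0 .$$

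> **Lemma A.2.** Let $\mathcal M\subseteq\mathbb R^d$ be a smooth submanifold. Let $\Psi(Z,t,w)\in T_w\mathcal M$ be smooth on $\mathbb R^{n\times d}\times(0,\infty)\times\mathcal M$, and put $A=\partial_w\Psi$ at its zeros. Let $\mathcal V$ be a Borel set of zeros at which $\partial_{(Z,t)}\Psi$ is onto and $\det A\ge0$. Let $N$ be a Borel function on $\mathcal V$ that vanishes where $\det A=0$.
>
> Suppose that, for each $w$, a finite group acts by diffeomorphisms on an open set containing the slice $\mathcal V_w$. Suppose that it preserves $t$, $\|Z\|_F$, Lebesgue measure, $\Psi$ and $\mathcal V_w$, and that $N$ has nonnegative sum on each orbit. Then, for a standard Gaussian matrix $Z$,
> $$\int_0^\infty\mathbb E\sum_{w:\,(Z,t,w)\in\mathcal V,\ \det A>0}\frac N{\det A}\,dt\ge0,$$
> provided that the expression converges absolutely.

> **Lemma A.3.** Let $D$ be compact and convex, let $C$ be closed and convex, and fix $w_0$. For almost every $Z$, if $\min_{w\in D}\operatorname{dist}(Z(w-w_0),C)$ is positive, then its minimizer is unique.

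> **Lemma A.4.** If closed convex sets $K_j\ni w_*$ increase and their union is dense in $K$, then $\mathcal E_{K_j}\to\mathcal E_K$ almost surely in $[0,\infty]$.

**The reflections.** Both applications of Lemma A.2 use the following action. Fix a vector $v$, and let a residual $r\in\mathbb R^n$ be a smooth function of $(Zv,t)$. Where $r\ne0$, put $u=r/\|r\|$. For an orthogonal matrix $O$ with $Ov=v$, define

$$
R_O(Z)=uu^\top Z+(I-uu^\top)ZO. \tag{4}
$$

This map preserves $Za$ for every $a$ fixed by $O$. It therefore preserves $r$, and it also preserves $Z^\top r$ and $\|Z\|_F$. For fixed $(Zv,t)$, it acts on the restriction of $Z$ to $v^\perp$ as a linear isometry, so it preserves Lebesgue measure. Finally, if $H$ is an orthogonal projection with $Hu=u$, it changes $M=Z^\top(H-uu^\top)Z$ into $O^\top MO$.

By whitening and translation, assume $\Sigma=I$ and $w_*=0$. The problem is then to minimize $\|Zw-\sigma\xi\|$ over $K\ni0$, where $Z$ is standard Gaussian. In Steps 1 and 2, $K$ is a polyhedron.

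**Step 1: the path of minimizers.** Almost surely, $Z$ has maximal rank on the direction space of every face of $K$. Put $\sigma_0=\sup\{\sigma\ge0:\sigma\xi\in ZK\}$. The optimal residual $r=Zw-\sigma\xi$ is common to all minimizers, and it is nonzero exactly when $\sigma>\sigma_0$.

For such $\sigma$, all minimizers lie in the face of $K$ that minimizes $\langle Z^\top r,\cdot\rangle$. The matrix $Z$ maps the direction space of this face into $r^\perp$. This restriction is not onto, so it is injective. Hence the minimizer $w(\sigma)$ is unique.

Suppose that $w(\sigma)\in\operatorname{relint}F$, where the face $F$ has direction space $\mathcal T$ of dimension $k$. Then
$$
\Psi:=\Pi_{\mathcal T}Z^\top(Zw-\sigma\xi)=0 .
$$
As before, $Z$ is injective on $\mathcal T$ and $k<n$. Thus $w(\sigma)$ is continuous and piecewise affine on $(\sigma_0,\infty)$. There is at most one piece per face, since the optimality conditions on a face are convex in $(w,\sigma)$.

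Put $M=Z^\top(I-uu^\top)Z$. At zeros of $\Psi$ we have $\Pi_{\mathcal T}Z^\top u=0$, so $A=\partial_w\Psi=\Pi_{\mathcal T}M|_{\mathcal T}$. Differentiating along a piece gives
$$
A\dot w=\Pi_{\mathcal T}Z^\top\xi=\sigma^{-1}\Pi_{\mathcal T}Mw.
$$
Therefore

$$
\frac d{d\sigma}\frac{\|w\|^2}{\sigma^2}=-\frac2{\sigma^3}\frac{N_0}{\det A},
\qquad
N_0=\|w\|^2\det A-\langle w,\operatorname{adj}(A)\Pi_{\mathcal T}Mw\rangle. \tag{5}
$$

If $w\in\mathcal T$, then $N_0=0$. Also $N_0=0$ when $A$ is singular, because $M\succeq0$ implies $\Pi_{\mathcal T}Mw\in\operatorname{range}A$.

**Step 2: the mean derivative.** Apply Lemma A.2 with $t=\sigma$ and $\mathcal M=\operatorname{relint}F$. Let $\mathcal V$ consist of the triples for which $w\notin\mathcal T$, $r\ne0$, and $-Z^\top r$ lies in the normal cone of $K$ at $w$. The maps (4), with $v=w$ and $O\in\Gamma(\mathbb R^d,w)$, preserve these conditions and $\Psi$.

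Since $w\notin\mathcal T$, every $b\in\mathcal T$ equals $\Pi_{\mathcal T}b'$ for some $b'\perp w$. Adding $ub'^\top$ to $Z$ changes $\Psi$ by $\|r\|b$. This verifies surjectivity.

Let $P=I-\Pi_{\mathcal T}$. We claim that

$$
N_0=\lim_{s\to\infty}s^{k-d}\,w^\top\operatorname{adj}(M+sP)\,sPw. \tag{6}
$$

If $A$ is invertible, this follows from $s^{k-d}\det(M+sP)\to\det A$ and
$$
(M+sP)^{-1}sPw=w-(M+sP)^{-1}Mw\longrightarrow w-A^{-1}\Pi_{\mathcal T}Mw .
$$
So $w^\top\operatorname{adj}(M+sP)sPw$ is a polynomial in $s$ of degree at most $d-k$, whose coefficient of $s^{d-k}$ is $N_0$. By continuity in $M$, this remains true for singular $A$.

Lemma A.1, with $e=w$ and $S=sP$, now shows that $N_0$ has nonnegative orbit sums. For $0<\sigma_1<\sigma_2$, the same holds for
$$
N=2\sigma^{-3}\psi'(\|w\|^2/\sigma^2)\,\mathbf 1_{[\sigma_1,\sigma_2]}(\sigma)\,N_0 .
$$

Let $G(\sigma)=\psi(\mathcal E_K/\sigma^2)$. On each piece, $\|w\|^2/\sigma^2$ is quadratic in $1/\sigma$. The total variation of $G$ is therefore bounded independently of $Z$, which gives absolute convergence. Moreover, $G=1$ up to $\sigma_0$, so its only possible jump is downward. Summing Lemma A.2 over the faces and using (5), we obtain
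$$
\mathbb E[G(\sigma_2)-G(\sigma_1)]
\le\mathbb E\int_{\sigma_1}^{\sigma_2}G'(\sigma)\mathbf 1_{\sigma>\sigma_0}\,d\sigma\le0 .
$$
This proves (i) for polyhedra. For general $K$, take increasing polytopes containing $0$ with dense union, and apply Lemma A.4. Stochastic order is preserved under convergence in distribution.

**Step 3: the law for a cone.** This step adapts the classical face decomposition of order-restricted inference (Kudô, 1963). Let $T$ be a polyhedral cone and take $\sigma=1$. For a face $F$ of dimension $k<n$, let $w_F$ be the least squares solution on $\operatorname{span}F$. Its residual $r$ is almost surely nonzero.

For $k>0$, write the restriction of $Z$ to this span as $UW^{1/2}$. Here $U$ is a uniform orthonormal $k$-frame, and $W$ is an independent Wishart matrix with $n$ degrees of freedom. With $z=U^\top\xi$, we have $\|w_F\|^2=z^\top W^{-1}z$. The standard laws
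$$
\frac{\|z\|^2}{\|\xi\|^2}\sim\operatorname{Beta}\Big(\frac k2,\frac{n-k}2\Big),
\qquad
\frac{\|z\|^2}{z^\top W^{-1}z}\sim\chi^2_{n-k+1}
$$
hold independently. Hence $\|w_F\|^2$ has the law of $\|\xi\|^2Q_k$. This also holds for $k=0$.

The minimizer over $T$ equals $w_F$ and lies in $\operatorname{relint}F$ exactly when $w_F\in\operatorname{relint}F$ and $-Z^\top r$ lies in the normal cone at $F$. The direction of $w_F$ is uniform in $\operatorname{span}F$ and independent of its norm. Given the restriction of $Z$ to $\operatorname{span}F$, the vector $Z^\top r$ is a centered isotropic Gaussian in the orthogonal complement.

The event is therefore independent of $\|w_F\|$. Its probability is the product of the two solid angles, which is the probability that a standard Gaussian vector projects into $\operatorname{relint}F$. By Step 1, these disjoint events exhaust $\{\mathcal E_T<\infty\}$. So $\mathcal E_T$ has the law of $\|\xi\|^2Q_V$. Lemma A.4 and the continuity of intrinsic volumes extend this to all closed convex cones.

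**Step 4: small noise.** The normalized error for $K$ at noise level $\sigma$ equals the error for $K/\sigma$ at noise level $1$. As $\sigma\downarrow0$, the sets $K/\sigma$ increase and their union is dense in $T$. Lemma A.4 and Step 3 give (ii).

Together, (i) and (ii) give "$\le$" in (2). The portmanteau theorem for the open set $(\varepsilon,\infty]$ gives "$\ge$". ∎

### A.3 Proof of Theorems 3 and 4

Both losses can be written as $\ell(w)=\frac12\operatorname{dist}^2(Z(w-w_0),C)$.

- In regression, $Z=X$, $w_0=w_*$ and $C=\sigma\xi+C_0$.
- In classification, $Z$ has rows $y_ix_i^\top$, $w_0=0$ and $C=[1,\infty)^n$. This $Z$ is a standard Gaussian matrix conditioned on $Zw_*>0$.

Let $\Omega$ be the event that no minimizer of $\ell$ over $\mathcal B$ lies in $K$. Outside $\Omega$, every constrained minimizer is also an unconstrained one, so the comparison holds pointwise. On $\Omega$, we interpolate between the two problems by
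$$
\min_{w\in\mathcal B}\ \ell(w)+\frac t2\operatorname{dist}^2(w,K),\qquad0<t<\infty .
$$

**Step 1: the path of minimizers.** Put
$$
r=Z(w-w_0)-\Pi_C(Z(w-w_0)),\qquad p=\Pi_Kw,\qquad\nu=w-p .
$$
Since $K$ is a cone containing $w_*$, we have $\langle p,\nu\rangle=0$ and $\langle w_*,\nu\rangle\le0$. The optimality conditions are

$$
Z^\top r+t\nu+\mu w=0,\qquad\mu\ge0,\qquad\mu(\rho-\|w\|)=0. \tag{7}
$$

A minimizer has $\nu\ne0$ exactly when $\Omega$ holds. In that case $r\ne0$, since otherwise the inner product of (7) with $\nu$ gives $(t+\mu)\|\nu\|^2=0$.

In classification, $r\le0$ and $Zw_*>0$. On $\Omega$, the inner product of (7) with $w_*$ therefore gives $\mu\langle w,w_*\rangle>0$. Hence

$$
\|w\|=\rho\quad\text{and}\quad\langle w,w_*\rangle>0\qquad\text{in classification.} \tag{8}
$$

For faces $F_1$ of $C$ and $F_2$ of $K$, let $\mathcal N_1$ and $\mathcal N_2$ be the orthogonal complements of their direction spaces. Almost surely, each of the finitely many maps

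$$
\mathcal N_1\times\mathcal N_2\to\mathbb R^d,\qquad(\alpha,\beta)\mapsto Z^\top\alpha+\beta \tag{9}
$$

has maximal rank.

On $\Omega$, this implies uniqueness for every $t$. Indeed, $(r,\sqrt t\,\nu)$ is the point of least norm in a convex set, so it is common to all minimizers. If $Z^\top r+t\nu\ne0$, then (7) determines $w$. Otherwise, take the faces exposed by $r$ and $\nu$. The map (9) annihilates $(r,t\nu)\neq0$, so it is onto. The difference of two minimizers is orthogonal to its range and thus vanishes.

The path $w(t)$ is consequently continuous, and its graph is semialgebraic jointly with $Z$. Put $D(t)=\|w(t)-w_*\|^2$. By cell decomposition (van den Dries, 1998), finitely many points divide $(0,\infty)$ into intervals, with their number bounded independently of $Z$, on each of which:

- $w$ is $C^1$ and $D$ is monotone;
- the projections onto $C$ and $K$ stay in the relative interiors of fixed faces $F_1$ and $F_2$;
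- $w$ stays in $\mathcal M$, which is either the open ball or its boundary sphere.

The limits $w(0)$ and $w(\infty)$ exist, and they minimize $\ell$ over $\mathcal B$ and $\mathcal B\cap K$, respectively. On $\Omega$ the constrained minimum is positive. By Lemma A.3, $w(\infty)$ is almost surely the only constrained minimizer.

**Step 2: the derivative.** Fix $(F_1,F_2,\mathcal M)$. Let $H$ and $P$ be the projections onto $\mathcal N_1$ and $\mathcal N_2$, and choose $c_1\in F_1$. Then
$$
r=H(Z(w-w_0)-c_1),\qquad\nu=Pw.
$$
We use these formulas to extend $r$ and $\nu$ smoothly. Define
$$
\mathcal T=T_w\mathcal M,\qquad
\Psi=\Pi_{\mathcal T}(Z^\top r+t\nu),\qquad
b=\Pi_{\mathcal T}\nu,\qquad
e=\Pi_{\mathcal T}(w-w_*).
$$
At a solution of (7),
$$
A=\partial_w\Psi=\Pi_{\mathcal T}(Z^\top HZ+tP+\mu I)|_{\mathcal T}.
$$
Along the path, $A$ is positive definite. This is clear if $\mu>0$, and it follows from the surjectivity of (9) if $\mu=0$. Differentiating (7) gives $A\dot w=-b$, so

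$$
D'(t)=-2\,\frac{e^\top\operatorname{adj}(A)\,b}{\det A}. \tag{10}
$$

With $u=r/\|r\|$, condition (7) gives $\Pi_{\mathcal T}Z^\top u=-tb/\|r\|$. Thus $A=M+S$, where
$$
M=\Pi_{\mathcal T}Z^\top(H-uu^\top)Z|_{\mathcal T},\qquad
S=\mu I+t\,\Pi_{\mathcal T}P|_{\mathcal T}+\frac{t^2}{\|r\|^2}bb^\top .
$$
Both operators are positive semidefinite.

We claim that, if $b\ne0$ and $\psi'(D)\ne0$, then $b$ is an eigenvector of $S$ and $\langle e,b\rangle>0$. In the open ball, $b=\nu=P\nu$ and
$$
\langle e,b\rangle=\|\nu\|^2-\langle w_*,\nu\rangle>0.
$$
On the sphere, $Pp=0$ and $b=(\|p\|^2\nu-\|\nu\|^2p)/\rho^2$. Hence

$$
\Pi_{\mathcal T}Pb=\frac{\|p\|^2}{\rho^2}\,b,
\qquad
\rho^2\langle e,b\rangle=\|\nu\|^2\langle w_*,p\rangle-\|p\|^2\langle w_*,\nu\rangle. \tag{11}
$$

If $\langle w,w_*\rangle>0$, then $\langle w_*,p\rangle>0$, and the last expression is positive. This covers classification, by (8). It also covers regression when $\varepsilon+\eta<\rho^2+\|w_*\|^2$.

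For the last assertion of Theorem 3, it remains to consider $\varepsilon\ge\rho^2+\|w_*\|^2$. Then $\psi'(D)\ne0$ forces $\langle w,w_*\rangle<0$. The hypothesis $\langle w_*,p\rangle\ge0$ gives $\langle w_*,\nu\rangle<0$, and $b\ne0$ gives $p\ne0$. The expression in (11) is again positive, which proves the claim.

**Step 3: averaging.** Let $\mathcal V$ consist of the solutions of (7) of type $(F_1,F_2,\mathcal M)$ with $b\ne0$ and $\psi'(D)\ne0$. In classification, also require $Zw_*>0$.

Use the maps (4) with $v=w-w_0$ and $O\in\Gamma(\mathcal T,e)$. In the open ball, which occurs only in regression, $O$ fixes $e=w-w_0$. On the sphere, it fixes both $w$ and $w_*$. The maps therefore preserve $\Psi$, $\mathcal V_w$ and $S$, and they change $M$ into $O^\top MO$.

For $a\in\mathcal T\cap e^\perp$, adding $ua^\top$ to $Z$ changes $\Psi$ by $\|r\|a$. Also $\partial_t\Psi=b$, and $\langle e,b\rangle\ne0$. So $\partial_{(Z,t)}\Psi$ is onto.

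Put $N=\psi'(D)\,e^\top\operatorname{adj}(A)b$. It vanishes when $A$ is singular, because $b\in\operatorname{range}S\subseteq\operatorname{range}A$. Its orbit sums are nonnegative by Lemma A.1. The bounded number of monotone pieces gives absolute convergence. Summing Lemma A.2 over all types and using (10), we obtain
$$
\mathbb E[\psi(D(\infty));\Omega]\le\mathbb E[\psi(D(0));\Omega].
$$

In regression, $D(\infty)=\mathcal E_K^\rho$ and $D(0)\le\mathcal E^\rho_{\mathbb R^d}$ on $\Omega$. In classification, both endpoints lie on the sphere, where the angle to $w_*$ is a strictly increasing function of $D$. Letting $\eta\downarrow0$ and adding the pointwise comparison outside $\Omega$ proves both theorems. ∎

### A.4 Proof of Lemma A.1

After rescaling, take $e=e_1$ in an orthonormal basis $e_1,\dots,e_m$ of $\mathcal T$ whose other vectors define the group. Let $S'$ be $S$ with its first column replaced by $b$. Cramer's rule and the expansion of the determinant of a sum give
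$$
e^\top\operatorname{adj}(M+S)b
=\sum_{|I|=|J|,\ 1\notin J}\pm\det M_{I,J}\,\det S'_{I^c,J^c},
$$
with positive sign when $I=J$.

If $I\ne J$, their symmetric difference contains an index other than $1$. Flipping that coordinate negates $\det M_{I,J}$, so the term averages to zero. The group average is therefore $\sum_j m_ja_j$. Here $m_j\ge0$ is the mean of the principal $j\times j$ minors of $M$ that avoid index $1$, and
$$
a_j=\sum_{|J|=j,\ 1\notin J}\det S'_{J^c,J^c}.
$$
To identify $a_j$, take $M=zI$ in the same expansion. If $S$ has orthonormal eigenvectors $f_i$ with eigenvalues $s_i\ge0$, then
$$
\sum_ja_jz^j=e^\top\operatorname{adj}(zI+S)b
=\sum_i\langle e,f_i\rangle\langle b,f_i\rangle\prod_{l\ne i}(z+s_l).
$$
If $b=Se$, each product $\langle e,f_i\rangle\langle b,f_i\rangle$ is nonnegative. If $b$ is an eigenvector, the same holds after choosing $f_1=b/\|b\|$. Hence every $a_j\ge0$. ∎

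### A.5 Proof of Lemma A.2

Write $\theta=(Z,t)$. The zeros at which $\partial_\theta\Psi$ is onto form a smooth manifold. The coarea formula, applied to its two projections, gives the Kac–Rice identity (Blum et al., 1998, §13.2): for Borel $h\ge0$ on $\mathcal V$,
$$
\int\sum_{w:\,(\theta,w)\in\mathcal V,\ \det A>0}h\,d\theta
=\int_{\mathcal M}\int_{\mathcal V_w}h\det A\,d\tau_w\,dw .
$$
Here $\tau_w$ is surface measure on the slice, divided by $\det(\partial_\theta\Psi\,\partial_\theta\Psi^\top)^{1/2}$.

Locally, $\tau_w$ is the limit as $s\downarrow0$ of Lebesgue measure on $\{\|\Psi(\cdot,w)\|\le s\}$, divided by the volume of the $s$-ball in $T_w\mathcal M$. So $\tau_w$ is invariant under the group. The Gaussian density $\varphi(Z)$ is also invariant.

Apply the identity to the positive and negative parts of $\varphi N/\det A$. Since $N=0$ where $\det A=0$, the expression in the lemma equals
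$$
\int_{\mathcal M}\int_{\mathcal V_w}N\varphi\,d\tau_w\,dw .
$$
In the inner integral, $N$ may be replaced by its group average, which is nonnegative. ∎

### A.6 Proof of Lemma A.3

The optimal residual $r$ is the point of least norm in the convex set $Z(D-w_0)-C$, so all minimizers share it. The function
$$
f(Z)=\min_{w\in D}\tfrac12\operatorname{dist}^2(Z(w-w_0),C)
$$
is locally Lipschitz, and hence differentiable almost everywhere. At such a point, each minimizer $w$ supplies a differentiable upper bound that touches $f$. Thus $\nabla f(Z)=r(w-w_0)^\top$. If $r\ne0$, this determines $w$. ∎

### A.7 Proof of Lemma A.4

Use the normalization of Subsection A.2, with $\sigma=1$. Apply Lemma A.3 to the intersections of $K$ and $K_j$ with balls of integer radius. Almost surely, every minimizer with nonzero residual is then unique. There are three cases.

*There is a minimizer $\hat w\in K$ with nonzero residual.* For $s>0$, the loss on $K\cap\{\|w-\hat w\|=s\}$ exceeds the minimum by a positive amount. For large $j$, the set $K_j$ contains a point inside this sphere with smaller loss. By convexity, the minimizer over $K_j$ exists and lies inside the sphere. Its residual is nonzero because $K_j\subseteq K$.

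*There is no minimizer in $K$.* A bounded subsequence of minimizers over $K_j$ would have a limit point that minimizes over $K$. Hence $\mathcal E_{K_j}\to\infty$.

*The residual is zero, so $\xi\in ZK$.* The union of the $K_j$ contains $\operatorname{relint}K$, whose image is $\operatorname{relint}ZK$. It suffices to show that $\xi$ almost surely avoids the relative boundary of $ZK$.

This boundary is Lebesgue-null, so Fubini's theorem proves the assertion for almost every $\xi$. For every invertible $B$, the laws of $Z$ and $BZ$ have the same null sets. The assertion therefore holds for every $\xi\ne0$. Consequently $\mathcal E_{K_j}=\infty$ for large $j$. ∎

### A.8 Proof of Proposition 1

All examples use standard Gaussian noise $\xi$.

**(a)** This adapts the effect noted by Shinozaki and Chang (1999). Take $w_*=0$, $\sigma=1$, and inputs with law
$$
(1-\eta)N(0,I)+\eta N(0,\eta^{-2}\mathbf 1\mathbf 1^\top).
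$$
As $\eta\downarrow0$, the training inputs are standard Gaussian with probability tending to one, while $\eta\mathcal E(w)\to(\mathbf 1^\top w)^2$. Next let $n\to\infty$. The unconstrained and constrained estimators, multiplied by $\sqrt n$, converge jointly in law to $(g,g_+)$, where $g\sim N(0,I)$. Finally, $(\mathbf 1^\top g_+)^2/(\mathbf 1^\top g)^2\to\infty$ in probability as $d\to\infty$.

**(b)** Take $w_*=(2,0)$, $\rho=1$ and $\sigma=\eta$. Let $x=(g/2,-g)+\eta g'$, where $g\sim N(0,1)$ and $g'\sim N(0,I_2)$ are independent. At $\eta=0$, the vector $(0,-1)$ fits exactly, and every unconstrained minimizer has error zero. Every nonnegative $w\in\mathcal B$ has error $(1-w_1/2+w_2)^2\ge1/4$. By compactness, the ratio of the errors tends to infinity in probability as $\eta\downarrow0$.

**(c)** Take $w_*=0$, $\sigma=1$ and $d=2n$. The face decomposition in Step 3 of Subsection A.2 applies to ridge solutions, whose laws are also rotation invariant and whose residuals are nonzero. So the constrained error has the law of the ridge error on $k\sim\operatorname{Bin}(2n,1/2)$ features.

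As $\lambda\downarrow0$, the error on $k$ features tends in law to
$$
\chi^2_{\min(k,n)}/\chi^2_{|n-k|+1}.
$$
For $k=2n$, this tends to $1$ as $n\to\infty$. For binomial $k$, it tends to infinity in probability, because $|n-k|$ is of order $\sqrt n$. The constraints move the learner onto the interpolation peak studied by Hastie et al. (2022).

**(d)** Fix an example from (c) in which the probability exceeds $0.95$. Replace its penalty by the square losses of $m$ further examples, each with weight $\lambda/m$. As $m\to\infty$, their sum converges locally uniformly to $\frac\lambda2\|w\|^2$ plus a constant. Both minimizers therefore converge to those of (c). ∎
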